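# FedScar Revisited: A Short Convergence Proof in a Single Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

FedScar is a federated learning method that corrects local SGD with two history-dependent variables. Its main theorem bounds the gradient norm on smooth non-convex problems and places no restriction on the correction parameters. We show that this unrestricted statement is false, even for a one-dimensional convex objective with exact gradients. We then give a short proof of the same bound, with the same leading constant and learning-rate range, under explicit conditions on those parameters. The proof measures every quantity in one mean-square norm over clients and rounds, which reduces the coupled recursions to a scalar inequality. For the printed algorithm, the penalty must shrink with the number of rounds, and we show that this is unavoidable. Reversing one sign removes that requirement.

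## 1. Introduction

Federated Learning (FL) trains a shared model by alternating local computation with server aggregation (McMahan et al., 2017). On heterogeneous data the local trajectories separate, and many methods store past updates to counter this effect. FedScar (Lu et al., 2026) keeps two such memories per client: a drift dual $h_i$ and a geometric bias $b_i$. Its main result, Theorem 5.5 of that paper, asserts that for every learning rate $\eta\le 1/(8LK)$,

$$
\min_{0\le t<T}\mathbb E\|\nabla f(w^t)\|^2\le \frac{4\Delta_F}{\eta KT}+\mathcal O\!\Big(\frac{\sigma^2}{K}\Big)+\mathcal O\big(\eta^2K^2(G^2+\sigma^2)\big). \tag{$\star$}
$$

The difficulty is a **feedback loop**: the memories move the local iterates, which in turn update the memories. The published proof leaves this loop open. Its Lemma 1 needs bounded memories, its Lemma 2 bounds $b_i$ by appeal to Lemma 1, and $h_i$ is never bounded. It also takes $\eta$ and the penalty $\beta$ to be "sufficiently small", although the theorem puts no condition on $\beta$.

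Can the loop be closed by a shorter argument? Our observation is that the memories only need to be bounded **on average over the whole run**. In that norm, each memory is at most a constant times its input, and the triangle inequality closes the loop.

Our contributions are the following.

- We prove $(\star)$ for the printed algorithm under an explicit form of the missing smallness condition. One lemma and three short steps replace the three lemmas and four steps in Eqs. (35)–(73) of Lu et al. Their Hessian and perturbation-radius assumptions are not needed.
- We show by counterexamples that $(\star)$ is false without additional conditions, so the literal statement has no proof.
- We obtain a sharper noise term. It yields an $\mathcal O(1/\sqrt T)$ rate, which does not follow from $(\star)$ at fixed $\sigma$ and $K$.

## 2. Preliminaries and Motivation

### 2.1. Federated Optimization with FedScar

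As in the proof of Lu et al. (their Lemma 3), all $N$ clients participate with equal weights. The objective $f=\frac1N\sum_i f_i$ has infimum $f^*>-\infty$, and $\Delta_F=f(w^0)-f^*$. A bar denotes the average over clients. We usually omit the round index $t$ and mark the next round by $+$.

Initially $h_i=b_i=0$. In each round, client $i$ sets $w_{i,0}=w$ and takes $K$ steps, using stochastic gradients $g_{i,k}$ evaluated at $w_{i,k}$:

$$
w_{i,k+1}=w_{i,k}-\eta\big(g_{i,k}+\beta(w_{i,k}-w)+\beta h_i+\bar b-b_i\big). \tag{1}
$$

With $\Delta w_i=w_{i,K}-w$, the round ends with

$$
h_i^+=h_i+c\,\Delta w_i,\qquad w^+=w+\overline{\Delta w}+\eta_g\beta(\bar h^+-\bar b), \tag{2}
$$

$$
v_i=w^+-w-\Delta w_i,\qquad b_i^+=\gamma b_i+\Big(\frac{\alpha}{N}\sum_j\|v_j\|\Big)\frac{v_i}{\|v_i\|+\epsilon}. \tag{3}
$$

Here $\eta,\eta_g,\epsilon>0$, $\alpha,\beta\ge0$ and $0\le\gamma<1$. We abbreviate

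$$
\tau=\eta K,\qquad \kappa=\eta_g\beta,\qquad A=\frac{\alpha}{1-\gamma},\qquad \theta=c\beta\tau .
$$

### 2.2. The Sign of the Dual Update

Lu et al. print two dual updates: $c=-1$ in their Algorithm 1 and $c=-1/(\eta_gK)$ in their Section 4.3. Dual ascent on their Lagrangian would have $c>0$. We allow any real $c$, so one proof covers both printed rules and the corrected sign. Our statements concern these equations and not the released code.

## 3. Related Work

**Client Drift and Dual Variables.** Bounding client drift by a small multiple of itself is standard, for example in the analysis of SCAFFOLD (Karimireddy et al., 2020). FedDyn (Acar et al., 2021) uses a dual like $h_i$ and is analyzed with exact local minimization. The closest earlier analysis is that of FedSpeed (Sun et al., 2023), which writes this dual as a moving average of local gradients and then studies an auxiliary sequence. We use the moving-average identity but work with $w^t$ directly. None of these methods has the nonlinear feedback (3), and we know of no analysis of FedScar besides the original.

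**Small-Gain Arguments.** Closing a loop by composing norm bounds is the small-gain principle of control theory. Nedić et al. (2017) applied it to strongly convex distributed optimization with exponentially weighted maximum norms. We apply it in a finite-horizon mean-square norm.

**Biased Gradient Descent.** Our last step is the usual descent argument for gradients with relative bias (Ajalloeian & Stich, 2020). Sun & Tao (2026) state a federated version. We prove the form we need.

## 4. Methodology

### 4.1. One Norm for the Whole Run

For a family of random vectors $X=(X_i^t)$, define

$$
\|X\|_*^2=\frac1{NT}\sum_{t=0}^{T-1}\sum_{i=1}^N\mathbb E\|X_i^t\|^2 .
$$

A quantity without a client index is treated as constant in $i$. This is an $L^2$ norm, and we use two facts about it.

- Averaging over clients is an orthogonal projection. Hence $\|\bar X\|_*$ and $\|X-\bar X\|_*$ are at most $\|X\|_*$.
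- Delaying a family and padding it with zeros does not increase its norm. In particular, $\|X\|_*\le\|X^+\|_*$ if $X^0=0$.

### 4.2. FedScar as Perturbed Gradient Descent

Define the noise and the local error by

$$
\xi_{i,k}=g_{i,k}-\nabla f_i(w_{i,k}),\qquad e_{i,k}=\nabla f_i(w_{i,k})-\nabla f_i(w)+\beta(w_{i,k}-w).
$$

Let $\xi_i$ and $e_i$ be their means over $0\le k<K$, and put

$$
m_i=-\beta h_i,\qquad y_i=\nabla f_i(w)+e_i+\xi_i+\bar b-b_i .
$$

Summing (1) gives

$$
w_{i,k}-w=-\eta\sum_{j<k}\big(\nabla f_i(w)+e_{i,j}+\xi_{i,j}+\bar b-b_i-m_i\big). \tag{4}
$$

In particular $\Delta w_i=-\tau(y_i-m_i)$. Substituting this into (2) gives

$$
m_i^+=(1-\theta)m_i+\theta y_i, \tag{5}
$$

$$
w^+-w=-\tau(\bar y+z)-\kappa\bar b,\qquad z=\Big(\frac{\eta_g}{\tau}-1\Big)\bar m+\kappa c\,(\bar y-\bar m). \tag{6}
$$

Since $\bar y=\nabla f(w)+\bar e+\bar\xi$, Eq. (6) is a gradient step of size $\tau$ with an error.

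## 5. Theoretical Analysis

### 5.1. Convergence Analysis

**Assumption 5.1 (Smoothness).** Each $\nabla f_i$ is $L$-Lipschitz.

**Assumption 5.2 (Gradient Noise).** Conditionally on the past, $\xi_{i,k}$ has mean zero and second moment at most $\sigma^2$.

**Assumption 5.3 (Heterogeneity).** For all $w$, $\frac1N\sum_i\|\nabla f_i(w)-\nabla f(w)\|^2\le G^2$.

**Theorem 5.4 (Convergence of FedScar).** *Let Assumptions 5.1–5.3 hold and let $\eta\le1/(8LK)$. Set*

$$
\lambda=\min\{1,2|\theta|T\},\qquad \delta=(L+\beta+2A)\tau+2\kappa A,\qquad \mu=\lambda\Big|\frac{\eta_g}{\tau}-1\Big|+2\kappa|c| .
$$

*Suppose that $\delta\le\frac16$, that $\mu\le\frac19$, and that*

$$
0<\theta\le1\quad\text{or}\quad 2|\theta|T\le1. \tag{7}
$$

*Then*

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{4\Delta_F}{\eta KT}+(4L\tau+54\mu^2)\frac{\sigma^2}{K}+600\,\delta^2\Big(G^2+\frac{\sigma^2}{K}\Big). \tag{8}
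$$

**Corollary 5.5 (The Bound of Lu et al.).** *Let Assumptions 5.1–5.3 hold, let $\eta\le1/(8LK)$, and put $M=\max\{\tau,\eta_g\}$. Suppose that*

$$
A\tau\le\frac1{96},\qquad \beta M\le\frac{L\tau}{6(1+2A)},\qquad 36|c|\beta MT\le1. \tag{9}
$$

*Then $(\star)$ holds in the explicit form*

$$
\min_{0\le t<T}\mathbb E\|\nabla f(w^t)\|^2\le\frac{4\Delta_F}{\eta KT}+\frac{2\sigma^2}{K}+2400(L+A)^2\eta^2K^2(G^2+\sigma^2).
$$

*If $c=1$ and $\eta_g=\eta K$, the last condition in (9) can be dropped.*

**Remark.** For either printed value of $c$, any $K,T,\eta_g,\gamma$, and any $\eta\le1/(8LK)$, condition (9) holds for all sufficiently small $\alpha,\beta>0$. If also $|c|=1$ and $\eta_g=\tau$, then $\mu=2\beta\tau$, and (8) is $\mathcal O(1/\sqrt T)$ for $\tau=\Theta(1/\sqrt T)$ and bounded $A$. Both results are proved in Appendix A.

### 5.2. Necessity of Additional Conditions

**Proposition 5.6 (Failure of the Unrestricted Statement).** *Let $\eta\le1/(8LK)$. In each case below, $(\star)$ fails for some $T$ and some one-dimensional convex problem that satisfies all assumptions of Lu et al. This remains true if the hidden constants may depend on $L$ and on every hyperparameter.*

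- *(a) Printed sign: $K=1$, $c<0$, $\beta>0$ and $\eta_g(1-\kappa A)\ge1.05\,\eta$. Here $(\star)$ fails for every $T>80/|\theta|+4+20/(L\eta)$.*
- *(b) Small server step: $K=1$, $0<\theta\le1$, $\kappa A\le1$ and $\eta_g<\eta/4$.*
- *(c) Large penalty: $K=2$ and $\beta=2/\eta$, with all other parameters arbitrary.*
- *(d) Large bias scale: $K=2$, $\beta=0$ and $\alpha\tau\ge12$.*

**Remark.** Take $c=-1$, $\eta_g=1.1\eta$ and small $\alpha,\beta$ in (a). Then $\delta\le\frac16$ and $\mu\le\frac19$, so only (7) is violated. At $\eta=1/(8L)$, the bound holds for $T\le1/(2|\theta|)$ and fails for $T>80/|\theta|+164$. The horizon restriction for the printed sign is therefore sharp up to a constant factor. Cases (c) and (d) do not depend on the sign. The proofs are in Appendix B.

## 6. Conclusion

In one mean-square norm, the FedScar bound follows from the triangle inequality and the descent lemma. Conditions on the correction parameters must be added, because the unrestricted statement is false. Our conditions are sufficient, but they do not describe every parameter choice for which $(\star)$ holds. For unbounded $T$ and $\theta>0$ they keep $\eta_g$ close to $\eta K$, which excludes the FedDyn choice $c=\eta_g\beta=1$. We do not treat partial participation or the flatness-discrepancy theorem of Lu et al.

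## References

Acar, D. A. E., Zhao, Y., Navarro, R. M., Mattina, M., Whatmough, P. N., and Saligrama, V. Federated learning based on dynamic regularization. *ICLR*, 2021. arXiv:2111.04263.

Ajalloeian, A. and Stich, S. U. On the convergence of SGD with biased gradients. arXiv:2008.00051, 2020.

Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S. J., Stich, S. U., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.

Lu, J., Xiang, Y., Chen, Y., Li, G., Cao, S., and Wen, G. FedScar: Correcting geometric bias for flatness-consistent federated learning. *ICML*, PMLR 306, 2026.

McMahan, H. B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

Nedić, A., Olshevsky, A., and Shi, W. Achieving geometric convergence for distributed optimization over time-varying graphs. *SIAM Journal on Optimization*, 2017. arXiv:1607.03218.

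Sun, Y., Shen, L., Huang, T., Ding, L., and Tao, D. FedSpeed: Larger local interval, less communication round, and higher generalization accuracy. *ICLR*, 2023. arXiv:2302.10429.

Sun, Y. and Tao, D. A consistency principle for federated learning. arXiv:2611.39510, 2026.

## A. Convergence Analysis

All norms below are finite, because there are finitely many updates and each grows at most linearly in the state and the noise.

### A.1. Auxiliary Lemma

**Lemma A.1 (Memory Bounds).** *Under (7),*

$$
\|b\|_*\le A\|v\|_*,\qquad \|m\|_*\le\lambda\|y\|_*,\qquad \|\bar m\|_*\le\lambda\|\bar y\|_* .
$$

*Proof.* The last term of (3) has length at most $\alpha(\frac1N\sum_j\|v_j\|^2)^{1/2}$. Hence $\|b\|_*\le\|b^+\|_*\le\gamma\|b\|_*+\alpha\|v\|_*$, which gives the first bound.

If $2|\theta|T>1$, then $\lambda=1$ and $0<\theta\le1$. In the same way, (5) gives $\|m\|_*\le(1-\theta)\|m\|_*+\theta\|y\|_*$, so $\|m\|_*\le\|y\|_*$.

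If $2|\theta|T\le1$, unroll (5) to write $m$ as $\theta$ times a sum of fewer than $T$ delayed copies of $y-m$. Then $\|m\|_*\le|\theta|T(\|y\|_*+\|m\|_*)$, so $\|m\|_*\le2|\theta|T\|y\|_*$.

The averages $\bar m,\bar y$ also satisfy (5), so the same argument applies to them. ∎

### A.2. Main Convergence Theorem

*Proof of Theorem 5.4.* The left side of (8) is $R^2$, where $R=\|\nabla f(w)\|_*$. Put

$$
\nu=\frac{\sigma}{\sqrt K},\qquad D=\max_{0\le k\le K}\|(w_{i,k}-w)_i\|_*,\qquad E=(L+\beta)D,\qquad P=R+G+\nu+E+\|b\|_* .
$$

**Step 1: Closing the Loop**

Heterogeneity, smoothness and the orthogonality of martingale increments give, respectively,

$$
\|(\nabla f_i(w))_i\|_*\le R+G,\qquad \|(e_{i,k})_i\|_*\le E,\qquad \Big\|\Big(\sum_{j<k}\xi_{i,j}\Big)_i\Big\|_*\le K\nu .
$$

Thus $\|y\|_*\le P$, and Lemma A.1 gives $\|m\|_*\le P$. From (4), and from (6) with the same lemma,

$$
D\le2\tau P,\qquad \|z\|_*\le\mu\|\bar y\|_*\le\mu(R+\nu+E). \tag{10}
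$$

Since $v_i=(w^+-w)-\Delta w_i$, the lemma and (6) also give

$$
\|b\|_*\le A\big((1+\mu)\tau P+\kappa\|b\|_*+2\tau P\big).
$$

As $\kappa A\le\frac\delta2\le\frac1{12}$ and $\mu\le\frac19$, this implies $\|b\|_*\le4A\tau P$. Consequently

$$
Q:=E+\Big(1+\frac\kappa\tau\Big)\|b\|_*\le2\delta P\le2\delta(R+G+\nu+Q).
$$

Since $2\delta\le\frac13$, we conclude that

$$
Q\le3\delta(R+G+\nu). \tag{11}
$$

**Step 2: Bounding the Update Error**

By (6), $w^+=w-\tau(\nabla f(w)+r+\bar\xi)$, where $r=\bar e+z+\frac\kappa\tau\bar b$. Eqs. (10) and (11) give

$$
\|r\|_*\le(1+\mu)Q+\mu(R+\nu)\le\tfrac23R+Z,\qquad Z=\tfrac{10}3\delta(G+\nu)+\mu\nu,
$$

because $\frac{10}{3}\cdot\frac16+\frac19=\frac23$. By Young's inequality,

$$
\|r\|_*^2\le\tfrac12R^2+9Z^2. \tag{12}
$$

**Step 3: Descent and Telescoping**

Let $a=\nabla f(w)+r$. Smoothness and $L\tau\le\frac12$ give

$$
\begin{aligned}
f(w^+)-f(w)&\le-\tau\langle\nabla f(w),a+\bar\xi\rangle+\tfrac\tau2\|a\|^2+L\tau^2\|\bar\xi\|^2\\
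&=\tfrac\tau2\big(\|r\|^2-\|\nabla f(w)\|^2\big)-\tau\langle\nabla f(w),\bar\xi\rangle+L\tau^2\|\bar\xi\|^2 .
\end{aligned}
$$

The last inner product has mean zero, since $w$ is fixed before the round's noise is drawn. Taking expectations and averaging over $t<T$ yields

$$
R^2\le\frac{2\Delta_F}{\tau T}+\|r\|_*^2+2L\tau\nu^2 .
$$

By (12), $R^2\le4\Delta_F/(\tau T)+4L\tau\nu^2+18Z^2$. Finally, $18Z^2\le600\delta^2(G^2+\nu^2)+54\mu^2\nu^2$, which proves (8). ∎

*Proof of Corollary 5.5.* The first two conditions in (9) give

$$
\delta\le\big(\tfrac76L+2A\big)\tau\le\min\big\{\tfrac16,\,2(L+A)\tau\big\}.
$$

The third gives $2|\theta|T\le1$ and $\mu\le4|c|\beta MT\le\frac19$. If instead $c=1$ and $\eta_g=\tau$, then $0\le\theta=\beta\tau\le\frac1{48}$, so (7) holds and $\mu=2\theta\le\frac19$. Now apply (8), using $4L\tau+54\mu^2\le2$. ∎

## B. Detailed Proof of Proposition 5.6

For $S>0$, fix a $C^2$ function $f:\mathbb R\to\mathbb R$ with $0\le f''\le L$, such that $f'=S$ on $[0,\infty)$ and $f'=-3S$ on $(-\infty,-5S/L]$. For $w^0\ge0$ we have $\Delta_F\le S(w^0+5S/L)$.

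All gradients will be exact and each $f_i-f$ will be linear. The assumptions of Lu et al. therefore hold with $\sigma=0$ and zero Hessian dissimilarity. Their radius $\rho$ does not enter (1)–(3).

In (a)–(c), take $S=1$ and $f_i=f$, so that both $\mathcal O$-terms vanish. If $w^t\ge0$ for all $t<T$, then $(\star)$ implies

$$
\eta KT\le4(w^0+5/L). \tag{13}
$$

**Common Dynamics for (a) and (b).** All clients agree, so we drop the index $i$. Put $q=1-\theta\ge0$. As long as the iterates are nonnegative,

$$
\beta h^t=q^t-1,\qquad v^t=\kappa(h^{t+1}-b^t),\qquad w^{t+1}-w^t=-\eta q^t+v^t,
$$

and $b^{t+1}=\gamma b^t+\alpha\phi_tv^t$ for some $\phi_t\in[0,1]$.

We claim that $b^t$ lies between $0$ and $\kappa Ah^t$. This holds at $t=0$. Suppose it holds at $t$. Since $h^t$ moves monotonically away from $0$ and $\kappa A\le1$, the number $v^t$ lies between $0$ and $\kappa h^{t+1}$. The identity $\gamma A+\alpha=A$ then gives the claim at $t+1$.

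**Case (a).** Here $v^t\ge\kappa(1-\kappa A)h^t\ge1.05\,\eta(q^t-1)$. Since $q^t-1\ge|\theta|t$,

$$
w^{t+1}-w^t\ge\eta\big(|\theta|t/20-1\big).
$$

Starting from $w^0=\eta(20/|\theta|+1)$, the iterates therefore stay nonnegative. This contradicts (13) for the stated $T$.

**Case (b).** Here $v^t\ge\kappa h^{t+1}\ge-\eta_g$. Starting from $w^0=\eta/\theta+\eta_gT$, the first $T$ iterates are nonnegative. Since $4\eta_g<\eta$, Eq. (13) fails for large $T$.

**Case (c).** Start at $w^0=\eta$. The first local step reaches $0$, where the corrected gradient is $1-\beta\eta=-1$. The second step returns to $\eta$. Thus $w$, $h$ and $b$ never change, and (13) fails for large $T$.

**Case (d).** Take $N=2$ and $f_{1,2}(w)=f(w)\pm Gw$ with $G=2\epsilon/\tau$. Then $v_2=-v_1$ and $b_2=-b_1$. Put $s=G-b_1$ and $u=w-\eta f'(w)$. The first local steps reach $u\mp\eta s$, so

$$
v_1=\tau s+\tfrac\eta2\big(f'(u-\eta s)-f'(u+\eta s)\big),\qquad |v_1|\ge\tfrac12\tau|s| .
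$$

If $|s|\ge G$, then $|v_1|\ge\epsilon$, and (3) gives $|s^+|\ge\frac\alpha2|v_1|-|s|\ge2|s|$. Since $s^0=G$, we have $|s^t|\ge2^tG$.

Whenever $w\ge\eta S$, the global step is

$$
w^+-w=-\tfrac\eta2\big(3S+f'(u-\eta|s|)\big)\in[-\tau S,0].
$$

Choose $w^0=\eta S+n\tau S$, with $n$ so large that $\eta2^nG\ge w^0+5S/L$. The iterates stay in $[\eta S,w^0]$ through round $n$. From then on $f'(u-\eta|s|)=-3S$, so they stop moving.

The left side of $(\star)$ is therefore $S^2$ for every $T$. As $T\to\infty$, the right side tends to a quantity independent of $S$. Taking $S$ large gives a contradiction. ∎
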